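\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\pk}[1]{\mathbf P\{#1\}}
\newcommand{\ve}{\varepsilon}
\newcommand{\ch}{\mathfrak c}
\newcommand{\ba}{\overline a}
\newcommand{\bF}{\overline F}
\newcommand{\bal}{\overline\alpha}
\newcommand{\one}{\mathbf 1}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
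\newcommand{\cF}{\mathcal F}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\loc}{loc}
\DeclareMathOperator{\dist}{dist}
\newcommand{\proofof}[2]{\medskip\noindent\textsc{Proof of #1}~\ref{#2}. }
\newcommand{\pt}[1]{\medskip\noindent\emph{#1}\ }
\newcommand{\QED}{\hfill$\Box$}

\title{Exact Tail Asymptotics of Dirichlet Distributions\\ without a Rank Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the joint tail of $X=A^\top RU$ in $\R^k$, where $A$ is non-singular, $U$ is symmetrised Dirichlet, and the independent radius $R$ lies in the Gumbel max-domain of attraction with scaling function $w$. Hashorva's expansion of this tail needs a rank condition, which keeps the singularities of the angular density from coalescing. We remove that condition. For all such $A$, all Dirichlet parameters and every direction $a$ with a positive component, we prove $\pk{X>ua}\sim c\,\lambda^{\kappa}(\log\lambda)^p\,\pk{R>\mu u}$, where $\mu^2$ is the value of a quadratic programme and $\lambda=\mu u\,w(\mu u)$. The exponents come from a finite minimisation, $p\le(k-1)/2$, and $c$ is a finite sum of products of convergent integrals. The main theorem also covers thresholds moving on the local Gumbel scales, provided their offsets have an expansion in ordered scales; this can always be arranged along subsequences. We deduce a necessary and sufficient condition for the earlier formula to hold for all thresholds with given local limits. We also find the limiting location of the smallest component above a high common threshold, which can lie outside the active set of the quadratic programme.
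\end{abstract}

\section{Introduction}
Consider a random vector in $\R^k$, $k\ge2$, of the form
\begin{equation}\label{model}
X=A^\top RU .
\end{equation}
Here $A$ is a non-singular matrix, $U$ lies on the unit sphere, and the radius $R>0$ is independent of $U$. The distribution function $F$ of $R$ is in the Gumbel max-domain of attraction with scaling function $w$. We ask how fast the orthant probability $\pk{X>t_n}$ decays as $t_n$ moves into the tail, for instance along a ray $t_n=u_na$.

For uniform $U$ the vector $X$ is elliptical. Exact asymptotics are given in \cite{HH03,H05} for Gaussian vectors and in \cite{H07} for elliptical ones. With $\Sigma=A^\top A$, they are governed by the solution $\ba$ and the value $\mu^2$ of the problem
\begin{equation}\label{QP}
\text{minimise } x^\top\Sigma^{-1}x\ \text{ over } x\ge a .
\end{equation}

Hashorva \cite{H09} treated the symmetrised Dirichlet directions of Fang and Fang \cite{FF90}, whose density is proportional to $\prod_i|u_i|^{2\alpha_i-1}$. His Theorem~3.1 gives
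\begin{equation}\label{old}
\pk{X>t_n}\sim c\,\lambda_n^{\kappa}\,\pk{R>\mu u_n},\qquad \lambda_n=\mu u_n\,w(\mu u_n),
\end{equation}
for unbounded $R$, positive $a$, and positive thresholds whose deviations from $u_n\ba$ converge on two local scales. It assumes a rank condition: the factors of the density that are singular at the minimiser must remain linearly independent in the local limit. Example~3.7 of \cite{H09} is a three-dimensional case in which the condition fails and a logarithm appears. The general case is left open there, even when the dependent singularities are integrable. We know of no later work that settles it.

We remove the rank condition, together with the positivity assumptions and the requirement that $R$ be unbounded. Along every ray with $a\notin(-\infty,0]^k$ we obtain
\[
\pk{X>u_na}\sim c\,\lambda_n^{\kappa}(\log\lambda_n)^p\,\pk{R>\mu u_n},
\]
with explicit $\kappa$, $p$ and $c$ (Corollary~\ref{cor:ray}). The power $\kappa$ can differ from the one in \eqref{old}. The integer $p$ is at most $(k-1)/2$, and this bound is attained for every odd $k$.

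For moving thresholds the local limits no longer determine even the order of the probability, because the speed of convergence matters as well. Theorem~\ref{thm:main} describes this dependence. It applies to thresholds on the local scales whose offsets have an expansion in ordered scales, and hence, after passing to subsequences, to all threshold sequences of \cite{H09}. Corollary~\ref{cor:sharp} decides exactly when \eqref{old}, with the constants of \cite{H09}, holds for all thresholds with given local limits.

The reason for the new terms is that the orthant event confines $X$ to a thin slab around $u_n\ba$. Inside the slab, distinct singular hyperplanes can be almost dependent. Mass then collects near their intersections, and nested intersections of equal order produce logarithms.

The local coordinates and the passage to a tail-equivalent radius are adapted from \cite{H09}. Counting powers along subspaces goes back to Weinberg's bounds for Feynman integrals \cite{W60}, and Fink \cite{F68} added the logarithmic exponents. Our ordering of linear forms by size is a variant of Hepp's sectors \cite{He66}; see \cite{P19} for matroids and flags of flats. Factorisation over separated scales is the idea behind the method of regions \cite{BS98}. For a fixed real arrangement, Kosta and Windisch \cite{KW24} give combinatorial formulas for the power and the logarithmic exponent in volume asymptotics. Here we need the exact leading term for hyperplanes and boundary faces that move at arbitrary rates, and we derive it directly.

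Section~2 fixes the notation. Section~3 states the theorem, two corollaries and two examples. Section~4 treats the smallest component above a high threshold. Section~5 contains the proofs, and three auxiliary lemmas are in the appendix.

\section{Preliminaries}
Inequalities between vectors are componentwise. Index sets used as subscripts select subvectors and submatrices. We write $|\cdot|$ for the Euclidean norm and for cardinality, and $\bF=1-F$. Integrals over affine subspaces and spheres refer to Euclidean volume, which is counting measure in dimension zero. Empty products equal $1$, and $0\cdot\infty=0$. For $\alpha\in(0,\infty)^k$ put
\[
\bal=\sum_{i=1}^k\alpha_i,\qquad \beta_i=2\alpha_i-1>-1 .
\]

\begin{definition}
A random vector $U$ is \emph{symmetrised Dirichlet} with parameter $\alpha$ if it has the density $\frac{\Gamma(\bal)}{2\prod_i\Gamma(\alpha_i)}\prod_i|u_i|^{\beta_i}$ on the unit sphere of $\R^k$.
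\end{definition}

From now on $X$ is given by \eqref{model} with such a $U$. Put $C=(A^\top)^{-1}$ and $\|x\|=|Cx|=(x^\top\Sigma^{-1}x)^{1/2}$. If the radius has a density $F'$, polar coordinates show that $X$ has the density
\begin{equation}\label{density}
\frac{\Gamma(\bal)\,|\det C|}{2\prod_i\Gamma(\alpha_i)}\,F'(\|x\|)\,\|x\|^{1-2\bal}\prod_{i=1}^k|(Cx)_i|^{\beta_i}.
\end{equation}

Fix $a\in\R^k\setminus(-\infty,0]^k$. Problem \eqref{QP} has a unique solution $\ba\ne0$. By the Karush--Kuhn--Tucker conditions, $\Sigma^{-1}\ba\ge0$, and $\ba_I=a_I$ on the non-empty \emph{active set} $I=\{i:(\Sigma^{-1}\ba)_i>0\}$. This is the minimal index set of \cite{H09}. Let $J$ be its complement and put
\[
\mu=\|\ba\|,\qquad \theta=(\Sigma^{-1}\ba)_I/\mu>0,\qquad V=\R^J,\qquad Q(v)=\tfrac12v^\top(\Sigma^{-1})_{JJ}v\quad(v\in V).
\]
If $J=\emptyset$, then $V=\{0\}$. Finally, let $L=\{i:(C\ba)_i=0,\ \beta_i\ne0\}$ and
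\[
c_0=\frac{\Gamma(\bal)\,|\det C|}{2\prod_i\Gamma(\alpha_i)}\prod_{i:\,(C\ba)_i\ne0}\Bigl|\frac{(C\ba)_i}{\mu}\Bigr|^{\beta_i},
\qquad
\kappa_0=1-|I|-\frac{|J|}2-\frac12\sum_{i\in L}\beta_i .
\]

\section{Main Result}
We make one assumption on the radius and one on the thresholds $t_n\in\R^k$.

\medskip\noindent\textbf{Assumption A1.} $F(0)=0$, $F$ has upper endpoint $x_F\in(0,\infty]$, and for some positive function $w$
\[
\lim_{x\uparrow x_F}\bF(x+s/w(x))/\bF(x)=\exp(-s),\qquad s\in\R .
\]

\noindent\textbf{Assumption A2.} There are points $r_n\in\R^k$ and a set $P\subset J$ such that, with
\[
\delta_n=\|r_n\|,\qquad\zeta_n=w(\delta_n),\qquad\lambda_n=\delta_n\zeta_n,\qquad\ve_n=\lambda_n^{-1/2},
\]
the following hold.
\begin{itemize}
\item[(i)] $\delta_n\to x_F$ from below, $r_n/\delta_n\to\ba/\mu$, and $(\Sigma^{-1}r_n)_J=0$.
\item[(ii)] $q_{n,I}:=\zeta_n(t_n-r_n)_I\to q_I\in\R^I$, and $(r_n-t_n)_j/(\delta_n\ve_n)\to\infty$ for $j\in J\setminus P$.
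\item[(iii)] The \emph{offsets} $b_n:=\bigl((Cr_n)_L,\,(r_n-t_n)_P\bigr)/(\delta_n\ve_n)$ are bounded.
\end{itemize}

By Lemma~\ref{lem:radius}, $\lambda_n\to\infty$. All thresholds of \cite[Theorem~3.1]{H09} satisfy A2 with $r_n=u_n\ba$, where $P$ is the set of coordinates in $J$ with a finite local limit. A ray $t_n=u_na$ with $u_n\uparrow x_F/\mu$ satisfies A2 with
\begin{equation}\label{raydata}
r_n=u_n\ba,\qquad P=\{j\in J:\ba_j=a_j\},\qquad q_I=0,\qquad b_n=0 .
\end{equation}

The offsets are indexed by the disjoint union $E=L\sqcup P$. A \emph{scale expansion} is a representation
\begin{equation}\label{scales}
b_n=\sum_{l=0}^m\eta_{n,l}\,b^{(l)}+o(\ve_n),\qquad \eta_{n,0}=1,\quad\eta_{n,m}=\ve_n,\quad h_{n,l}:=\log\frac{\eta_{n,l-1}}{\eta_{n,l}}\to\infty\quad(1\le l\le m),
\end{equation}
with $m\ge1$, positive numbers $\eta_{n,l}$ and fixed vectors $b^{(l)}\in\R^E$. By Lemma~\ref{lem:scales}, every subsequence of $(b_n)$ has a further subsequence with a scale expansion.

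Define linear maps $H:V\to\R^E$ and $G:\R^I\to\R^E$ by
\[
Hv=(C_{LJ}v,\ v_P),\qquad Gz=(C_{LI}z,\ 0_P).
\]
For $e\in L$ let $\phi_e(y)=|y|^{\beta_e}$, with $\phi_e(0)=0$. For $e\in P$ let $\phi_e=\one_{(0,\infty)}$ and assign to $e$ the exponent $\beta_e=0$. For $S\subset E$ let $H_S$ consist of the rows of $H$ in $S$, and put
\[
\Phi_S(y)=\prod_{e\in S}\phi_e(y_e),\qquad V_S=\ker H_S,\qquad f(S)=\rank H_S+\sum_{e\in S}\beta_e .
\]
For $T\subset S\subset E$ we use the following integrals, with values in $[0,\infty]$:
\begin{align*}
\cI_0(T)&=\int_{\{v\in V:\ (Hv+b^{(0)})_T=0\}}\Phi_{E\setminus T}(Hv+b^{(0)})\exp(-Q(v))\,dv,\\
\cI_l(S,T)&=\int_{\{v\in V_S^\perp:\ (Hv+b^{(l)})_T=0\}}\Phi_{S\setminus T}(Hv+b^{(l)})\,dv,\qquad 0<l<m,\\
\cI_m(S)&=\int_{z>q_I}\int_{V_S^\perp}\Phi_S(Hv+b^{(m)}+Gz)\exp(-\theta^\top z)\,dv\,dz,\\
\cJ(S,T)&=\int_{\{v\in V_T\cap V_S^\perp:\ |v|=1\}}\Phi_{S\setminus T}(Hv)\,dv .
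\end{align*}

A \emph{chain} $\ch$ is a family of sets $S_{l,i}\subset E$, $1\le l\le m$, $0\le i\le p_l$, with
\[
S_{l,0}\supsetneq\dots\supsetneq S_{l,p_l}\quad(l\le m),\qquad S_{l,p_l}\supseteq S_{l+1,0}\quad(l<m).
\]
It records which coordinates of $Hv+b_n$ are still small as the scale decreases from $1$ to $\ve_n$. The chain is \emph{balanced} if, for each $l$, the value $f_l=f(S_{l,i})$ does not depend on $i$. The constant of a chain, and the weight of a balanced chain, are
\begin{align*}
\tau(\ch)&=\cI_0(S_{1,0})\,\cI_m(S_{m,p_m})\prod_{l=1}^{m-1}\cI_l(S_{l,p_l},S_{l+1,0})\prod_{l=1}^m\prod_{i=1}^{p_l}\cJ(S_{l,i-1},S_{l,i}),\\
W_n(\ch)&=\prod_{l=1}^m\Bigl(\frac{\eta_{n,l}}{\eta_{n,l-1}}\Bigr)^{f_l}\frac{h_{n,l}^{\,p_l}}{p_l!}.
\end{align*}

\begin{theorem}\label{thm:main}
Let $A$ be non-singular, $\alpha\in(0,\infty)^k$ and $a\in\R^k\setminus(-\infty,0]^k$. Suppose that A1 and A2 hold and that the offsets have the scale expansion \eqref{scales}. Then the finite set $\cC$ of balanced chains with $0<\tau(\ch)<\infty$ is non-empty, and
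\begin{equation}\label{main}
\pk{X>t_n}\sim c_0\,\lambda_n^{\kappa_0}\,\bF(\delta_n)\sum_{\ch\in\cC}\tau(\ch)W_n(\ch),\qquad n\to\infty .
\end{equation}
The weight of any balanced chain with $\tau(\ch)=\infty$ is of smaller order than the sum in \eqref{main}.
\end{theorem}

When $m=1$, the dominant chains can be found without evaluating any integral. Let $\cF$ be the family of zero sets
\[
\mathcal Z(v)=\{e\in E:(Hv+b^{(0)})_e=0\},\qquad\text{where } v\in V\text{ and }(Hv+b^{(0)})_P\ge0 .
\]
Put $f_*=\min_{S\in\cF}f(S)$. Let $p$ be the largest integer for which $\cF$ contains sets $S_0\supsetneq\dots\supsetneq S_p$ with $f(S_i)=f_*$ for all $i$. Let $\cC_*$ be the set of these longest chains.

\begin{corollary}\label{cor:ray}
Suppose that the assumptions of Theorem~\ref{thm:main} hold with $m=1$; by \eqref{raydata}, this includes every ray. Then $0<\tau(\ch)<\infty$ for all $\ch\in\cC_*$, and
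\begin{equation}\label{ray}
\pk{X>t_n}\sim\frac{c_0}{2^pp!}\Bigl(\sum_{\ch\in\cC_*}\tau(\ch)\Bigr)\lambda_n^{\kappa_0-f_*/2}(\log\lambda_n)^p\,\bF(\delta_n).
\end{equation}
Moreover, $p\le\min(|J|,|L|/2)\le(k-1)/2$.
\end{corollary}

We next find the exact range of validity of the formula in \cite{H09}. Put $L_I=\{i\in L:C_{iJ}=0\}$ and $L_J=L\setminus L_I$. A \emph{flat} is a set of the form $\{i\in L_J:C_{iJ}v=0\}$ with $v\in V$. For $q_P\in\R^P$ put
\begin{gather*}
\kappa_1=\kappa_0-\frac12\sum_{i\in L_I}\beta_i,\\
\mathcal T(q_I,q_P)=\int_{z>q_I,\ v_P>q_P}\ \prod_{i\in L_I}|C_{iI}z|^{\beta_i}\prod_{i\in L_J}|C_{iJ}v|^{\beta_i}\exp(-\theta^\top z-Q(v))\,dz\,dv .
\end{gather*}

\begin{corollary}\label{cor:sharp}
Assume A1. Fix $u_n\uparrow x_F/\mu$, $P\subset J$, $q_I$ and $q_P$. Consider all threshold sequences that satisfy A2 with these $P$ and $q_I$, with $r_n=u_n\ba$, and with $(b_n)_P\to-q_P$. If
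\begin{equation}\label{crit}
\rank C_{SJ}+\sum_{i\in S}(2\alpha_i-1)>0\quad\text{for every flat } S\ne\emptyset\text{ such that } V_S\text{ meets }\{v_P\ge q_P\},
\end{equation}
then $0<\mathcal T(q_I,q_P)<\infty$, and each of these sequences satisfies
\begin{equation}\label{oldexact}
\pk{X>t_n}\sim c_0\,\mathcal T(q_I,q_P)\,\lambda_n^{\kappa_1}\bF(\delta_n).
\end{equation}
If \eqref{crit} fails, then $\pk{X>t_n}/(\lambda_n^{\kappa_1}\bF(\delta_n))\to\infty$ for at least one of them.
\end{corollary}

\begin{remark}[The full-rank case]
Formula \eqref{oldexact} is the expansion of \cite[Theorem~3.1]{H09}. That theorem assumes that the rows $C_{iJ}$ with $i\in L_J$ and $\beta_i<0$ are linearly independent. If a non-empty flat $S$ contains $j$ such indices, then $\rank C_{SJ}\ge j$ and $\sum_{i\in S}\beta_i>-j$. So \eqref{crit} holds, and the theorem is recovered.
\end{remark}

\begin{example}[Two coalescing hyperplanes]\label{ex:three}
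Take the matrix and direction of \cite[Example~3.7]{H09},
\[
C=\begin{pmatrix}1&-2&1\\-2&1&1\\1&1&0\end{pmatrix},\qquad a=(1,1,1/2)^\top,
\]
but allow any $\alpha_1,\alpha_2<1/2$ and any $\alpha_3$. Then $\ba=\one$, $I=L=\{1,2\}$, $\mu=2$, $\theta=(1,1)^\top$, $Q(v)=v^2$ and $c_0=3\Gamma(\bal)/\prod_i\Gamma(\alpha_i)$. Put $\varphi=f(L)=2(\alpha_1+\alpha_2)-1$, so that $\kappa_0=-1-\varphi/2$. On the ray, $P=\emptyset$ and $\cF=\{\emptyset,L\}$. Corollary~\ref{cor:ray} gives
\[
\frac{\pk{X>u_na}}{c_0\bF(2u_n)}\sim
\begin{cases}
\Gamma(\varphi/2)\,\lambda_n^{-1-\varphi/2},&\varphi>0,\\
\lambda_n^{-1}\log\lambda_n,&\varphi=0,\\
3^{\varphi}\,\Gamma(1+\varphi)\,B_*\,\lambda_n^{-1-\varphi},&\varphi<0,
\end{cases}
\]
where $B_*=\int_\R|y|^{\beta_1}|1-y|^{\beta_2}dy=\mathrm B(2\alpha_1,2\alpha_2)+\mathrm B(2\alpha_1,-\varphi)+\mathrm B(2\alpha_2,-\varphi)$. In the last case the inner integral of $\cI_1(L)$ equals $(3|z_1-z_2|)^\varphi B_*$. For $\alpha=(1/4,1/4,1/2)^\top$ the middle line is the formula found in \cite{H09}.

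Now let $t_n=(u_n,u_n,u_n+\eta_n\delta_n\ve_n)^\top$, where $\eta_n\to0$ and $\eta_n/\ve_n\to\infty$. Then $P=\{3\}$, $m=2$, $b^{(0)}=b^{(2)}=0$ and $b^{(1)}=(0,0,-1)^\top$. For $\varphi\le0$ the set $\cC$ has one element. It is $(E,\emptyset;\emptyset)$ if $\varphi=0$ and $(E;\emptyset)$ if $\varphi<0$, where the semicolon separates $l=1$ from $l=2$. Hence
\[
\frac{\pk{X>t_n}}{c_0\bF(2u_n)}\sim
\begin{cases}
\lambda_n^{-1}\log(1/\eta_n),&\varphi=0,\\
|\varphi|^{-1}\eta_n^{\varphi}\,\lambda_n^{-1-\varphi/2},&\varphi<0.
\end{cases}
\]
All these thresholds have the same local limits, so the intermediate scales in \eqref{scales} cannot be ignored. For instance, $\varphi=0$ and $\eta_n=1/\log\lambda_n$ produce the factor $\log\log\lambda_n$.
\end{example}

\begin{example}[The highest power of the logarithm]
Let $k=2d+1$ and write points as $(x_0,\dots,x_d,y_1,\dots,y_d)$. Let $C$ map this point to
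\[
(y_1-x_0,\ y_1-x_1,\ \dots,\ y_d-x_0,\ y_d-x_d,\ x_0+\dots+x_d).
\]
Take $\alpha=(1/4,\dots,1/4,1/2)^\top$. Let $a$ equal $1$ in the $x$-coordinates and $1/2$ in the $y$-coordinates. Then $\ba=\one$, the $x$-coordinates are the active ones, $\theta=\one$, $\mu=|\det C|=d+1$, $P=\emptyset$ and $\kappa_0=-d$. The first $2d$ rows form $d$ pairs. The family $\cF$ consists of all unions of pairs, and $f=0$ on $\cF$. So $p=d$, and there are $d!$ longest chains, each with $\tau(\ch)=2^d$. Therefore
\[
\pk{X>u_na}\sim\frac{(d+1)\Gamma((d+1)/2)}{2\sqrt\pi\,\Gamma(1/4)^{2d}}\,\lambda_n^{-d}(\log\lambda_n)^{d}\,\bF((d+1)u_n).
\]
\end{example}

\section{Applications}
Take $a=\one$ and the ray \eqref{raydata}. For $x\in(-\infty,\infty]^k$, let $\min x$ be the smallest component and $\loc x$ the first index at which it is attained. Under the rank condition, \cite[Corollary~4.2]{H09} shows that, given $\min X>u_n$, the overshoot is asymptotically exponential and independent of $\loc X$, and that the limiting location lies in $I$. See \cite{HN26} for Gaussian vectors and processes. Without the rank condition the first two properties persist, but the third can fail.

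For $\ch=(S_0,\dots,S_p)\in\cC_*$, draw $(z,v)\in(0,\infty)^I\times V_{S_p}^\perp$ from the density proportional to the integrand of $\cI_1(S_p)$. Define $Y^{\ch}\in[0,\infty]^k$ by $Y^\ch_I=z$, by $Y^\ch_j=v_j$ for $j\in P\cap S_p$, and by $Y^\ch_j=\infty$ for all other $j$. Let $Y$ be the mixture of the $Y^\ch$ with weights proportional to $\tau(\ch)$.

\begin{corollary}\label{cor:min}
Assume A1 and let $u_n\uparrow x_F/\mu$. Conditionally on $\min X>u_n$,
\[
\zeta_n(X-u_n\one)\Longrightarrow Y\ \text{ in }[0,\infty]^k,\qquad
\bigl(\zeta_n(\min X-u_n),\loc X\bigr)\Longrightarrow(\min Y,\loc Y).
\]
The variable $\min Y$ is exponential with rate $\mu$ and independent of $\loc Y$. Furthermore, $\pk{\loc Y=j}>0$ if and only if $j\in I$, or $j\in P\cap S_p$ for some chain in $\cC_*$.
\end{corollary}

\begin{remark}[A minimum outside the active set]
In Example~\ref{ex:three} take $a=\one$ and $\alpha_1+\alpha_2<1/2$. Then $I=\{1,2\}$, $P=\{3\}$ and $\cC_*=\{(E)\}$. The density of $Y$ on $(0,\infty)^3$ is proportional to
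\[
|y_1-2y_2+y_3|^{\beta_1}\,|y_2-2y_1+y_3|^{\beta_2}\exp(-y_1-y_2).
\]
So the third component is the smallest with positive limiting probability, although its Lagrange multiplier in \eqref{QP} is zero.
\end{remark}

\section{Proofs}
\proofof{Theorem}{thm:main}
We take $n$ large and drop it from $\delta,\zeta,\lambda,\ve,\eta_l,h_l$. The letter $D\ge1$ is a truncation parameter. Constants $K$ may change from line to line, but do not depend on $n$, on $D$, or on the point considered. Let $\cC_+$ be the set of balanced chains with $\tau(\ch)\in(0,\infty]$, and put $W_n^*=\max_{\ch\in\cC_+}W_n(\ch)$. Define
\[
d_e(v)=|(Hv+b_n)_e|,\qquad \cD_n=\{v\in V:(Hv+b_n)_P\ge0\},\qquad
\nu_n(dz,dv)=\Phi_L(Hv+b_n+\ve Gz)\,dz\,dv .
\]
Parts 1--3 analyse $\nu_n$. Part~4 relates it to $X$, and Part~5 concludes.

\pt{Part 1: the chain of a point.}
Fix $v\in\cD_n$. The numbers $\eta_l$ and $d_e(v)$ cut $(\ve,1)$ into at most $m+|E|$ open intervals. On each of them the set
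\[
S(v,\rho)=\{e:d_e(v)\le\rho\}
\]
does not depend on $\rho$; we call it the \emph{label} of the interval. The \emph{length} of $(\rho',\rho'')$ is $\log(\rho''/\rho')$, and an interval is \emph{$D$-long} if its length exceeds $D$. We call $(\eta_l,\eta_{l-1})$ the $l$th \emph{window}. If we select at least one interval in each window, their labels, read downwards, form a chain. For fixed $D$ and large $n$, every window contains a $D$-long interval. Let $\ch_D(v)$ be the chain obtained by selecting all $D$-long intervals.

We claim that there is a constant $D_0$ such that
\begin{equation}\label{positive}
\text{every chain obtained from $D_0$-long intervals of a point } v\in\cD_n\text{ has }\tau>0 .
\end{equation}
Let $(\rho',\rho'')$ be a selected interval in window $l$, with label $T$. Thus $d_e(v)\le\rho'$ for $e\in T$, and $d_e(v)\ge\rho''$ for $e\notin T$. We first show that
\begin{equation}\label{solvable}
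b^{(j)}_T\in H_TV\qquad\text{for all } j<l .
\end{equation}
Otherwise take the least $j<l$ for which this fails. Choose a linear functional $\chi$, depending only on $T$ and $j$, that vanishes on $H_TV$ and has $\chi(b_T^{(j)})=1$. Then
\[
\eta_j(1+o(1))=\chi\bigl((Hv+b_n)_T\bigr)\le K\rho'\le K\exp(-D_0)\,\eta_j,
\]
which is impossible if $D_0$ is large.

Put $b^{<l}=\sum_{j<l}\eta_jb^{(j)}$, so that $|b_n-b^{<l}|\le K\eta_l\le K\rho'$. By \eqref{solvable} the system $(Hv'+b^{<l})_T=0$ is solvable. Since $v$ solves it up to an error $K\rho'$, it has a solution $v'$ with $|v'-v|\le K\rho'$. For $e\notin T$, the number $(Hv'+b^{<l})_e$ differs from $(Hv+b_n)_e$ by at most $K\rho'$, which is less than $\rho''$ if $D_0$ is large. So it is non-zero and has the same sign. Hence
\[
\Phi_{E\setminus T}(Hv'+b^{<l})>0 .
\]
Each integrand in $\tau$ is positive on a relatively open set, so one point of positivity is enough. There are three cases.
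\begin{itemize}
\item If $T$ is the first set of the chain, then $b^{<l}=b^{(0)}$, and $v'$ is such a point for $\cI_0(T)$.
\item If the preceding set $S$ belongs to window $l-1$, then \eqref{solvable} for $S$ gives $b_S^{<l-1}=H_Sv''$ for some $v''$. The projection of $(v'+v'')/\eta_{l-1}$ onto $V_S^\perp$ is such a point for $\cI_{l-1}(S,T)$.
\item If the preceding set $S$ belongs to window $l$, then $b_S^{<l}=H_Sv''$ for some $v''$. The projection of $v'+v''$ onto $V_S^\perp$ lies in $V_T$, and it is non-zero because $S\ne T$. After normalisation it is such a point for $\cJ(S,T)$.
\end{itemize}
Finally, $\cI_m(S)>0$ for every $S$. Indeed, its integrand is unchanged when $v$ is translated by $V_S$. It is positive at almost every $(z,v)$ with all $v_j$, $j\in P$, large, because no row of $C$ vanishes. This proves \eqref{positive}.

Selecting one interval in each window gives a balanced chain. Hence $\cC_+\ne\emptyset$, and
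\begin{equation}\label{Wlower}
W_n^*\ge\ve^K .
\end{equation}

\pt{Part 2: upper bounds.}
For $B\subset\cD_n$ put
\[
B[D]=\{(z,v):|z|\le D,\ |v|\le D,\ \dist(v,B)\le D\ve\}.
\]
Let $\mathcal U_{n,D}$ be the set of $v\in\cD_n$ for which $\ch_D(v)$ is not balanced. Choose $\gamma>0$ so that distinct values of $f$ differ by at least $\gamma$. We show that
\begin{equation}\label{mass}
\nu_n(\cD_n[D])\le KD^KW_n^*,\qquad
\nu_n(\mathcal U_{n,D}[D])\le KD^K\exp(-\gamma D/2)\,W_n^* .
\end{equation}
The first bound holds for all $D\ge1$ simultaneously. The second holds for fixed $D\ge D_0$ and large $n$.

Put $\tilde d_e=\min(1,\max(\ve,d_e))$. Split $\cD_n$, or $\mathcal U_{n,D}$ for the second bound, into classes according to the integer vector $(\lfloor-\log\tilde d_e(v)\rfloor)_{e\in E}$. In each non-empty class $B$ choose a point $v_*$. By Lemma~\ref{lem:smooth},
\[
\nu_n(B[D])\le KD^K\int_{B'}\prod_{e\in L}(d_e(v)+\ve)^{\beta_e}dv,\qquad B'=\{v:|v|\le KD,\ \dist(v,B)\le KD\ve\}.
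\]
On $B'$, each $d_e(v)+\ve$ is within a factor $KD^2$ of $\tilde d_e(v_*)$.

To bound the volume of $B'$, go through $E$ in order of increasing $d_e(v_*)$, and keep each row of $H$ that is independent of those already kept. Let $E_*$ be the set of kept indices. Then $|E_*\cap S(v_*,\rho)|=\rank H_{S(v_*,\rho)}$ for all $\rho$. Completing the kept rows to a coordinate system on $V$ shows that $B'$ has volume at most $KD^K\prod_{e\in E_*}\tilde d_e(v_*)$. Since $-\log\tilde d_e(v_*)=\int_\ve^1\one\{e\in S(v_*,\rho)\}\,d\rho/\rho$, we obtain
\begin{equation}\label{class}
\nu_n(B[D])\le KD^K\exp\Bigl(-\int_\ve^1f(S(v_*,\rho))\frac{d\rho}\rho\Bigr).
\end{equation}

In each window, select among the $D_0$-long intervals of $v_*$ those whose label has the least value of $f$. By \eqref{positive} this gives a chain $\ch\in\cC_+$. Let $x$ be the total length of all unselected intervals. The intervals that are not $D_0$-long have bounded total length. So the integral in \eqref{class} is at least $\sum_lf_lh_l+\gamma x-K$.

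We now count the classes with a given $\ch$ and with $\lfloor x\rfloor=j$. Mark the points $\eta_l$ and the upper ends of the selected intervals that correspond to $S_{l,i}$ with $i\ge1$. Every gap left by the selected intervals in a window has a marked endpoint. Hence each $\log\tilde d_e(v_*)$ is within $j+1$ of the logarithm of a marked point. The integer parts of the logarithms of the marked points can be chosen in at most $K\prod_lh_l^{p_l}$ ways. So there are at most $K(1+j)^{|E|}\prod_lh_l^{p_l}$ such classes, and together they contribute at most
\[
KD^K(1+j)^{|E|}\exp(-\gamma j)\,W_n(\ch).
\]
Summing over $j$ and $\ch$ gives the first bound in \eqref{mass}. If $v_*\in\mathcal U_{n,D}$, then some $D$-long interval is unselected, so $x>D$. This gives the second bound.

\pt{Part 3: the contribution of a balanced chain.}
For $\ch\in\cC_+$ let
\begin{gather*}
\Omega_n=\{(z,v):|z|\le D,\ |v|\le D,\ z>q_{n,I},\ v\in\cD_n,\ \ch_D(v)=\ch\},\\
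\Lambda_n(\ch,D)=\int_{\Omega_n}\exp(-\theta^\top z-Q(v))\,\nu_n(dz,dv).
\end{gather*}
With $K_D$ denoting finite constants that may depend on $D$, we prove
\begin{equation}\label{chainlimit}
\liminf_{D\to\infty}\liminf_{n\to\infty}\frac{\Lambda_n(\ch,D)}{W_n(\ch)}\ge\tau(\ch),\qquad
\limsup_{n\to\infty}\frac{\Lambda_n(\ch,D)}{W_n(\ch)}\le\min(\tau(\ch),K_D)\quad\text{for large } D.
\end{equation}

List the sets of $\ch$ in order as $T_0\supseteq\dots\supseteq T_{N-1}$, and put $T_{-1}=E$, $T_N=\emptyset$. \emph{Step $s$} is the passage from $T_{s-1}$ to $T_s$. Step $0$ has \emph{level} $0$, step $N$ has level $m$, and the step from window $l$ to window $l+1$ has level $l$. The remaining steps lie inside a window and are called \emph{free}. The space $V$ is the orthogonal sum of
\[
V^{0}=V_{T_0}\quad\text{and}\quad V^{s}=V_{T_s}\cap V_{T_{s-1}}^\perp\quad(1\le s\le N).
\]
We write $v=\sum_{s=0}^N\rho_sv_s$ as follows.
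\begin{itemize}
\item At a step of level $l$, put $\rho_s=\eta_l$ and $\hat b_s=b^{(l)}$. The vector $v_s$ ranges over the $v$-domain of the corresponding integral $\cI_l$. Since $\tau(\ch)>0$, this domain is non-empty, and so it is a translate of $V^s$.
\item At a free step in window $l$, put $\hat b_s=0$ and let $(\rho_s,v_s)$ be polar coordinates in $V^s\ne\{0\}$. Write $\rho_s=\eta_{l-1}\exp(-h_l\sigma_s)$ with $\sigma_s\in\R$.
\end{itemize}
Up to null sets this is a bijective change of variables. By construction $(Hv_s+\hat b_s)_{T_s}=0$. Therefore
\begin{equation}\label{triangular}
(Hv+b_n)_e=\sum_{s'\ge s}\rho_{s'}(Hv_{s'}+\hat b_{s'})_e+o(\ve),\qquad e\in T_{s-1},
\end{equation}
where the term $o(\ve)$ comes from \eqref{scales} and does not depend on the point.

The Jacobian and the homogeneity of the $\phi_e$ produce the factor $\rho_s^{f(T_{s-1})-f(T_s)}$ at step $s\ge1$, and a further factor $h_l$ at each free step in window $l$. At free steps the exponent of $\rho_s$ vanishes, because $\ch$ is balanced. The product of all these factors is $W_n(\ch)\prod_lp_l!$. Hence
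\begin{equation}\label{changed}
\frac{\Lambda_n(\ch,D)}{W_n(\ch)}=\prod_lp_l!\int\one_{\Omega_n}\exp(-\theta^\top z-Q(v))\prod_{s=0}^N\Phi_{T_{s-1}\setminus T_s}\Bigl(\frac{Hv+b_n+\ve Gz}{\rho_s}\Bigr)\,dz\,d\sigma\prod_sdv_s .
\end{equation}
Let $\Xi$ be the set of $\sigma$ whose coordinates lie in $(0,1)$ and increase strictly within each window. Its volume is $1/\prod_lp_l!$. Put
\[
\Psi=\one\{\sigma\in\Xi,\ z>q_I\}\exp(-\theta^\top z-Q(v_0))\,\Phi_{T_{N-1}}(Hv_N+b^{(m)}+Gz)\prod_{s<N}\Phi_{T_{s-1}\setminus T_s}(Hv_s+\hat b_s).
\]
By Tonelli's theorem, $\prod_lp_l!\int\Psi=\tau(\ch)$.

For the lower bound, fix a point $(z,\sigma,v_0,\dots,v_N)$ with $\Psi>0$. Then $\rho_{s+1}/\rho_s\to0$ for all $s<N$, and $v\to v_0$. By \eqref{triangular}, for $e\in T_{s-1}\setminus T_s$ the ratio $(Hv+b_n)_e/\rho_s$ tends to $(Hv_s+\hat b_s)_e$. This limit is non-zero if $s<N$, and positive if $e\in P$. So the intervals of $v$ have bounded length, apart from $N$ intervals of diverging length whose labels form $\ch$. If $D$ is large enough, depending on the point, then the point lies in $\Omega_n$ for all large $n$, and the integrand of \eqref{changed} tends to $\Psi$. Fatou's lemma, applied in $n$ and then in $D$, gives the first half of \eqref{chainlimit}.

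For the upper bound, fix a large $D$ and let $(z,v)\in\Omega_n$. Put $\hat\rho_0=1$. For $s\ge1$ let $\hat\rho_s$ be the lower end of the $D$-long interval corresponding to $T_{s-1}$. The intervals that are not $D$-long have total length at most $KD$. Therefore
\begin{equation}\label{clusters}
\begin{gathered}
K_D^{-1}\le d_e(v)/\hat\rho_s\le K_D\quad\text{for } e\in T_{s-1}\setminus T_s,\ s<N,\\
1\le\hat\rho_s/\eta_l\le K_D\quad\text{if step } s\text{ has level } l .
\end{gathered}
\end{equation}
For $s\ge1$ the vector $\xi_s=\sum_{s'\ge s}\rho_{s'}v_{s'}$ lies in $V_{T_{s-1}}^\perp$, where $H_{T_{s-1}}$ is injective. Suppose that $T_{s-1}$ belongs to window $l$. By \eqref{triangular}, $(H\xi_s)_e$ and $(Hv+b_n)_e$ differ by at most $K\eta_l\le K\hat\rho_s$ for $e\in T_{s-1}$. It follows that $|\xi_s|\le K\hat\rho_s$, and hence $\rho_s|v_s|\le K\hat\rho_s$. Also $|v_0|\le D+K$.

If step $s$ is free, then $\hat\rho_s=d_e(v)$ for some $e\in T_{s-1}$, and $\eta_l\le\hat\rho_{s+1}\le\exp(-D)\hat\rho_s$. Thus
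\[
\hat\rho_s\le K(\rho_s+|\xi_{s+1}|+\eta_l)\le K\rho_s+K\exp(-D)\hat\rho_s .
\]
So for large $D$ we have $K_D^{-1}\le\rho_s/\hat\rho_s\le K_D$ at every step. Consequently $|v_s|\le K_D$ for all $s$, and $\sigma$ is within $o(1)$ of $\Xi$, uniformly on $\Omega_n$.

For $e\notin T_{N-1}$ we have $d_e(v)\ge\ve\exp(D)\ge2\ve|Gz|$. Together with \eqref{clusters}, this shows that the factors with $s<N$ in \eqref{changed} are at most $K_D$ on $\Omega_n$. The factor with $s=N$ equals
\[
\Phi_{T_{N-1}}(Hv_N+b^{(m)}+Gz+o(1)),
\]
with $o(1)$ independent of the point. Since $C$ is non-singular, the forms $(Hv_N+Gz)_e$, $e\in T_{N-1}\cap L$, are linearly independent on $\R^I\times V_{T_{N-1}}^\perp$. The product of their powers is therefore locally integrable, and the perturbation $o(1)$ acts on it as a translation. The indicator factors converge boundedly almost everywhere. So the factor with $s=N$ converges in $L^1$ on bounded sets, and we may replace it by its limit.

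The resulting integrands have a common integrable majorant with bounded support. Their upper limit is at most $\Psi$ almost everywhere. Indeed, a fixed point eventually leaves $\Omega_n$ if $\sigma$ is outside the closure of $\Xi$, or if $z\ge q_I$ fails. By \eqref{triangular} and \eqref{clusters}, it also leaves if $\sigma\in\Xi$ and $(Hv_s+\hat b_s)_e=0$ for some $e\in T_{s-1}\setminus T_s$ with $s<N$. At almost all other points, the factors other than $\one_{\Omega_n}$ converge to those of $\Psi$. The reverse Fatou lemma gives the second half of \eqref{chainlimit}.

\pt{Part 4: the radius.}
Let $X^0$ be defined as $X$, but with the radial distribution $F_0$ of Lemma~\ref{lem:radius}. Put $\Pi_n=c_0\lambda^{\kappa_0}\bF(\delta)$. Introduce local coordinates $(z,v)$ by
\[
x_I=(r_n)_I+\delta\ve^2z,\qquad x_J=(r_n)_J+\delta\ve v,
\]
and note that $\delta\ve^2=1/\zeta$. The orthant $\mathcal O_n=\{x>t_n\}$ is given by $z>q_{n,I}$, by $(Hv+b_n)_P>0$, and by lower bounds on $v_{J\setminus P}$ that tend to $-\infty$. For $i\in L$ we have $(Cx)_i=\delta\ve(Hv+b_n+\ve Gz)_i$. By \eqref{density}, the law of $X^0$ in these coordinates is $\Pi_n\mathcal K_n\,d\nu_n$, where
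\[
\mathcal K_n=\frac{F_0'(\|x\|)}{\zeta\bF(\delta)}\Bigl(\frac{\|x\|}\delta\Bigr)^{1-2\bal}\prod_{i:\,(C\ba)_i\ne0}\Bigl|\frac{\mu\,(Cx)_i}{\delta\,(C\ba)_i}\Bigr|^{\beta_i}.
\]
Put $\Delta(x)=\zeta(\|x\|-\delta)\ge-\lambda$ and $\theta_n=(\Sigma^{-1}r_n)_I/\delta$, so that $\theta_n\to\theta>0$. Since $(\Sigma^{-1}r_n)_J=0$, expanding $\|x\|^2$ gives
\begin{equation}\label{quadratic}
\Delta+\frac{\Delta^2}{2\lambda}=\theta_n^\top z+\frac12\|(\ve z,v)\|^2 .
\end{equation}
By Lemma~\ref{lem:radius}, it follows that $\mathcal K_n\to\exp(-\theta^\top z-Q(v))$ locally uniformly. On $\mathcal O_n$ the vector $z$ is bounded below. So \eqref{quadratic} also shows that, for $x\in\mathcal O_n$ and $1\le j\le\lambda$,
\begin{equation}\label{coercive}
\Delta(x)\ge-K,\qquad\text{and}\qquad |z|+|v|^2\le Kj\ \text{ if }\Delta(x)\le j .
\end{equation}

If some thresholds are negative, $\mathcal O_n$ is not stable under dilations. We therefore also consider the larger set $\mathcal S_n=\{sx':s\ge1,\ x'\in\mathcal O_n\}$. Let $x=sx'\in\mathcal S_n$ satisfy $\Delta(x)\le j$, where $1\le j\le\lambda^{1/4}+1$. Then $-K\le\Delta(x')\le j$ and $\|x-x'\|\le(j+K)/\zeta$. By \eqref{coercive} applied to $x'$, the local coordinates of $x$ lie in $\cD_n[Kj]$. Since $\ve j\to0$, the last two factors of $\mathcal K_n$ are bounded there.

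Now combine the first bound in \eqref{mass} with \eqref{potter} for a large exponent. The probability that $X^0\in\mathcal S_n$ and $j-1<\Delta(X^0)\le j$ is then at most $Kj^{-2}\Pi_nW_n^*$. In the same way, the part of $\mathcal S_n$ with $\Delta\le0$ has probability at most $K\Pi_nW_n^*$. By \eqref{potter} and \eqref{Wlower}, $\pk{\Delta(X^0)>\lambda^{1/4}}=o(\Pi_nW_n^*)$. Summing over $j$ gives
\begin{equation}\label{shadow}
\pk{X^0\in\mathcal S_n}\le K\Pi_nW_n^* .
\end{equation}
By \eqref{coercive}, the same sum shows that the part of $\mathcal O_n$ with $\max(|z|,|v|)>D$ has probability at most $(K/D+o(1))\Pi_nW_n^*$.

We return from $X^0$ to $X$ by conditioning on $U$. The set $\{\rho>0:\rho A^\top U>t_n\}$ is empty or an open interval $(\rho_-,\rho_+)$. In the second case $\rho_-\ge\delta-K/\zeta\to x_F$. By Lemma~\ref{lem:radius}, the masses that $F$ and $F_0$ give to this interval differ by $o(1)\overline{F_0}(\rho_-)$, uniformly in $U$. Moreover, $\overline{F_0}(\rho_-)$ is the conditional probability that $X^0\in\mathcal S_n$. So \eqref{shadow} yields
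\begin{equation}\label{transfer}
\pk{X>t_n}=\pk{X^0>t_n}+o(\Pi_nW_n^*)\le K\Pi_nW_n^* .
\end{equation}

\pt{Part 5: conclusion.}
Split the part of $\mathcal O_n$ with $\max(|z|,|v|)\le D$ according to $\ch_D(v)$. By \eqref{positive}, the second bound in \eqref{mass} and Part~4, for large $D$,
\[
\limsup_{n\to\infty}\frac1{W_n^*}\Bigl|\frac{\pk{X>t_n}}{\Pi_n}-\sum_{\ch\in\cC_+}\Lambda_n(\ch,D)\Bigr|\le\frac KD .
\]
Every subsequence has a further subsequence along which $W_n(\ch)/W_n^*\to\omega(\ch)\in[0,1]$ for all $\ch\in\cC_+$. At least one $\omega(\ch)$ equals $1$. Along such a subsequence, \eqref{chainlimit} gives
\[
\frac{\pk{X>t_n}}{\Pi_nW_n^*}\longrightarrow\sum_{\ch:\ \omega(\ch)>0}\omega(\ch)\tau(\ch)>0 .
\]
By \eqref{transfer} this limit is finite. Hence $\omega(\ch)=0$ whenever $\tau(\ch)=\infty$, and $\cC\ne\emptyset$. It follows that $\sum_{\ch\in\cC}\tau(\ch)W_n(\ch)/W_n^*$ has the same limit. This proves all assertions. \QED

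\proofof{Corollary}{cor:ray}
We show that a chain has $\tau>0$ exactly when all its sets lie in $\cF$. By definition, $\cI_0(S)>0$ if and only if $S\in\cF$. By Part~1 above, $\cI_1(S)$ is always positive. Let $S=\mathcal Z(v)\in\cF$ and $T\subsetneq S$. If $T=\mathcal Z(v')\in\cF$, then the normalised projection of $v'-v$ onto $V_S^\perp$ shows that $\cJ(S,T)>0$. Conversely, suppose that the integrand of $\cJ(S,T)$ is positive at $y$. For small $s>0$ the point $v+sy$ satisfies the constraints and has zero set $T$, so $T\in\cF$.

A balanced chain has weight $\lambda_n^{-f_1/2}(\log\lambda_n)^{p_1}/(2^{p_1}p_1!)$. So among balanced chains with $\tau>0$, those of largest order are exactly the members of $\cC_*$. Their constants are finite by the last assertion of Theorem~\ref{thm:main}, and \eqref{ray} follows.

At each step of a chain in $\cC_*$ the rank drops, because $\cJ>0$. Since $f$ stays constant, the exponents of the removed indices sum to at most $-1$. Each exponent exceeds $-1$, so at least two indices of $L$ are removed. Thus $p\le|J|$ and $2p\le|L|$. Finally, $|L|\le k-1$ because $C\ba\ne0$. \QED

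\proofof{Corollary}{cor:sharp}
Take one of the sequences $t_n$. For $\xi\in\R$, let $t_n^\xi$ be obtained from it by changing the coordinates in $P$ so that $(b_n)_P=-q_P-\xi\one$ exactly. Corollary~\ref{cor:ray} applies to $t_n^\xi$ with $b^{(1)}=0$. A generic point shows that $L_I\in\cF$. Every member of $\cF$ has the form $L_I\cup S\cup P'$, where $P'\subset P$ and $S$ is a flat such that $V_S$ meets $\{v_P\ge q_P+\xi\one\}$. Moreover,
\[
f(L_I\cup S\cup P')-f(L_I)=\rank H_{S\cup P'}+\sum_{i\in S}\beta_i\ge f(S),
\]
and the left-hand side equals $|P'|$ if $S=\emptyset$.

Suppose that \eqref{crit} holds. For each $S$, the set of $q\in\R^P$ for which $V_S$ meets $\{v_P\ge q\}$ is a polyhedral cone, and hence closed. So \eqref{crit} persists with $q_P+\xi\one$ in place of $q_P$ when $|\xi|$ is small. Then $L_I$ is the only minimiser of $f$ on $\cF$. By Corollary~\ref{cor:ray}, formula \eqref{oldexact} holds for $t_n^\xi$, with the positive finite constant
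\[
\cI_0(L_I)\,\cI_1(L_I)=\mathcal T(q_I,q_P+\xi\one).
\]
For $\xi>0$ we eventually have $t_n^{-\xi}\le t_n\le t_n^{\xi}$. Letting $\xi\downarrow0$ and using dominated convergence proves \eqref{oldexact}.

Suppose instead that a flat $S$ violates \eqref{crit}, and let $\xi<0$. Then $V_S$ meets the open set $\{v_P>q_P+\xi\one\}$. A generic point of the intersection has zero set $L_I\cup S$, and $f(L_I\cup S)\le f(L_I)$. So either $f_*<f(L_I)$, or $f_*=f(L_I)$ and $p\ge1$. In both cases \eqref{ray} gives $\pk{X>t_n^\xi}/(\lambda_n^{\kappa_1}\bF(\delta_n))\to\infty$. The same holds for $t_n^{\xi_n}$ if $\xi_n\uparrow0$ slowly enough. \QED

\proofof{Corollary}{cor:min}
For $x\in[0,\infty)^k$, the thresholds $u_n\one+x/\zeta_n$ satisfy A2 and \eqref{scales} with $m=1$, $q_I=x_I$, $b^{(0)}=0$ and $b^{(1)}=(0_L,-x_P)$. In \eqref{ray} only the factors $\cI_1(S_p)$ depend on $x$. Dividing by the case $x=0$ gives
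\[
\pk{\zeta_n(X-u_n\one)>x\mid\min X>u_n}\longrightarrow\pk{Y>x}.
\]
Since $Y>0$ almost surely, this proves weak convergence in $[0,\infty]^k$.

The map $v\mapsto v_{P\cap S_p}$ vanishes on $V_{S_p}$, so it is onto when restricted to $V_{S_p}^\perp$. The finite coordinates of $Y^\ch$ therefore have a joint density, which is positive almost everywhere on the positive orthant. So the minimum is attained only once, and each finite coordinate attains it with positive probability. The second limit follows from the continuous mapping theorem.

Finally, let $\bar v$ be the projection of $\ba_J$ onto $V_{S_p}^\perp$, and translate $(z,v)$ by $s(\one,\bar v)$ with $s>0$. This raises each finite coordinate of $Y^\ch$ by $s$, because $\ba_j=1$ for $j\in I\cup P$. It leaves the factors indexed by $L\cap S_p$ unchanged, because $(C\ba)_L=0$. It multiplies $\exp(-\theta^\top z)$ by $\exp(-\mu s)$, because $\theta^\top\one=\mu$. Hence
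\[
\pk{\min Y>s,\ \loc Y=j}=\exp(-\mu s)\,\pk{\loc Y=j},
\]
which gives the exponential law and the independence. \QED

\appendix
\section{Auxiliary results}
The first lemma collects standard facts about the Gumbel domain.

\begin{lemma}\label{lem:radius}
Assume A1 and let $x\uparrow x_F$. Then $xw(x)\to\infty$. There is an absolutely continuous distribution function $F_0$ on $(0,x_F)$ such that $\overline{F_0}(x)\sim\bF(x)\sim\bF(x-)$ and
\[
\frac{F_0'(x+s/w(x))}{w(x)\bF(x)}\longrightarrow\exp(-s)
\]
locally uniformly in $s\in\R$. For every $M>0$ there is a constant $K_M$ such that, for $x$ close to $x_F$,
\begin{equation}\label{potter}
F_0'(x+s/w(x))\le K_M(1+s)^{-M}w(x)\bF(x),\qquad s\ge0 .
\end{equation}
\end{lemma}

\proofof{Lemma}{lem:radius}
We use the representation of Balkema and de Haan \cite{BdH72}; see \cite[Section~1.1]{R87}. It states that $\bF(x)\sim c\exp(-\int_{x_0}^xdy/\psi(y))$, where $\psi$ is positive and absolutely continuous, $\psi'\to0$ and $\psi\sim1/w$. Moreover, $\psi(x)=o(x)$, $\psi(x)=o(x_F-x)$ if $x_F<\infty$, and $\psi(x+s\psi(x))/\psi(x)\to1$ locally uniformly.

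Let $\overline{F_0}$ equal the right-hand side of the representation near $x_F$, so that $F_0'=\overline{F_0}/\psi$ there. Continuity of $\overline{F_0}$ gives $\bF(x-)\sim\overline{F_0}(x)$, and only \eqref{potter} remains to be shown. Near $x_F$ we have $(\log F_0')'=-(1+\psi')/\psi\le-1/(2\psi)$ and $\psi(x+y)\le\psi(x)+y/(2M)$ for $0\le y<x_F-x$. Integration gives
\[
F_0'(x+y)\le F_0'(x)\Bigl(1+\frac{y}{2M\psi(x)}\Bigr)^{-M}.
\]
Since $F_0'=0$ from $x_F$ on, \eqref{potter} follows. \QED

\medskip
The next lemma is a well-known extraction argument.

\begin{lemma}\label{lem:scales}
If $(b_n)$ is bounded in $\R^E$ and $0<\ve_n\to0$, then \eqref{scales} holds along a subsequence.
\end{lemma}

\proofof{Lemma}{lem:scales}
We pass to subsequences freely. Let $b_n\to b^{(0)}$ and put $y_n=b_n-b^{(0)}$. If $y_n/\ve_n$ has a bounded subsequence, take a limit point as the last vector of the expansion and stop. Otherwise $|y_n|/\ve_n\to\infty$. Let $y_n/|y_n|\to b^{(1)}$ and put $\eta_{n,1}=y_n^\top b^{(1)}\sim|y_n|$. The new remainder $y_n-\eta_{n,1}b^{(1)}$ is $o(\eta_{n,1})$ and orthogonal to $b^{(1)}$. Repeat the argument with this remainder. The dimension drops each time, so the procedure stops. \QED

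\medskip
The last lemma takes the place of the rank condition in the upper bounds. It uses only the non-singularity of $C$. The notation is that of the proof of Theorem~\ref{thm:main}.

\begin{lemma}\label{lem:smooth}
Let $B\subset V$ be a Borel set and let $B^+$ be its closed $\sqrt k\,\ve$-neighbourhood. For $D\ge1$,
\[
\nu_n(\{|z|\le D\}\times B)\le KD^K\int_{B^+}\prod_{i\in L}(d_i(v)+\ve)^{\beta_i}\,dv,
\]
where $K$ depends only on $C$ and $\alpha$.
\end{lemma}

\proofof{Lemma}{lem:smooth}
For each $y\in[0,1]^J$ we have $B\subset B^++\ve y$. Averaging over $y$ bounds the left-hand side by
\[
\int_{B^+}\int_{|z|\le D}\int_{[0,1]^J}\prod_{i\in L}\bigl|(Hv+b_n)_i+\ve(C_{iI}z+C_{iJ}y)\bigr|^{\beta_i}\,dy\,dz\,dv .
\]
Substitute $s=C(z,y)$ and enlarge its range to $[-KD,KD]^k$. The inner integral then factorises. It remains to note that, for $\beta>-1$, $M\ge1$ and $c\in\R$,
\[
\int_{-M}^M|c+\ve s|^\beta\,ds\le K_\beta M^{1+|\beta|}(|c|+\ve)^\beta .
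\]
By scaling we may take $\ve=1$. If $|c|\ge2M$, the integrand is comparable to $(|c|+1)^\beta$. Otherwise the integral is at most $K_\beta M^{1+\beta}$, while $(|c|+1)^\beta\ge\min(1,(3M)^\beta)$. \QED

\end{document}
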